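# The Maximum Number of Nodes for Exact Optimal-Access Repair of Small Partial Failures at Minimum Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact broadcast repair is studied for an $(n,k)$ MDS-coded system in which $r$ nodes each keep a fraction $\rho\in(0,1)$ of their symbols and lose the rest, at arbitrary positions. The question is whether the cut-set bandwidth can be met when each of the other $n-r$ nodes reads only as many symbols as it sends. For full failures this is known to be possible at every length. It is shown that for partial failures with $r<n-k$, the length is bounded in terms of $\rho$ and $n-k$ alone. For $r=1$, $n-k\ge2$ and $\rho\ge 9/10$, such a code exists if and only if $(k-1)/(n-1)\le\rho$. For fixed $2\le r\le n-k$ and $\rho$ close enough to 1, the maximum length is determined to within one node, and it has order $(1-\rho)^{-1/r}$. The converses allow any alphabet, any node size, nonlinear codes, and helpers that know the lost positions. The constructions are linear over large fields.

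## I. Introduction

A cache or storage node often loses only part of its content. Gerami, Xiao and Skoglund [1] proposed to repair such losses over a broadcast channel, using the surviving data as side information. Mital, Kralevska, Gündüz and Ling [2] studied the storage-bandwidth trade-off of this model through the flow graphs of [3]. At their minimum storage regenerating (MSR) point, a node stores $\alpha=M/k$ symbols of a file of size $M$. Each of the $n-r$ helpers broadcasts

$$\beta=\frac{r(1-\rho)\alpha}{n-k} \tag{1}$$

symbols. Their repair is functional in general, as is that of the later codes in [4]. Exact repair with side information has been studied for Reed–Solomon codes in [5].

For full failures, the MSR point can be attained in a much stronger sense. Repair can be exact, and a helper can simply forward $\beta$ of its stored symbols. This property is called *optimal access*, or *help by transfer*. Ye and Barg [6] constructed such codes for all $n$, $k$ and $r\le n-k$. Gao and Shum [7] recently obtained functional help by transfer on the whole trade-off curve, for one full failure and $n-1$ helpers.

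The known converses for optimal access at the MSR point concern linear codes and full failures. They are due to Tamo, Wang and Bruck [8], Balaji, Vajha and Kumar [9], and, for several failures, Wang, Zhang and Hu [10]. They show that $\alpha$ must be large, and they exclude no length if $\alpha$ may grow. Shah [11] proved an impossibility result that holds for every $\alpha$, but it concerns the minimum bandwidth point.

In this paper, we ask how far the MSR point of [2] can be strengthened in the same way. We find that partial failures limit the number of nodes, however large $\alpha$ is. To our knowledge, no such limit was known. Write $s=n-k$.

- For $r=1$, $s\ge2$ and $\rho\ge9/10$, exact repair by transfer at bandwidth (1) is possible precisely when $(n-1)\beta\le\alpha$ (Theorem 1).
- For $2\le r\le s$, $k>2r$ and $\rho\ge3/4$, it is possible if $\binom nr\beta\le\alpha$, and only if $\binom{n-1}r\beta\le\alpha$ (Theorem 2).
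- For $r<s$ and every $\rho\in(0,1)$, the length is bounded. For $r=1$ and fixed $s\ge2$, the maximum length is $\Theta(\log(1/\rho))$ as $\rho\to0$ (Theorem 3).

The proofs in [8]–[10] use the fact that the sets read in different repairs have small intersections. Proposition 1(b) below is an entropic version of that fact. The new step is to choose the lost positions adaptively. This lets us approximate the complement of a read set by read sets of other repairs. Complementing twice produces an intersection that is too large.

***Notations.*** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Sets of nodes are calligraphic, and vectors and matrices are bold. For a set of positions $X\subseteq[n]\times[\alpha]$, its section at node $j$ is $X^j=\{y:(j,y)\in X\}$.

## II. System Model

A file of $k\alpha$ symbols from a finite alphabet is stored on $n$ nodes, with $\alpha$ symbols per node. Any $k$ nodes determine the file. The encoding need not be linear. We assume $r\le s$ and $0<\rho<1$, and put

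$$\varepsilon=1-\rho,\qquad q=\frac sr,\qquad \sigma=\frac\beta\alpha=\frac\varepsilon q .$$

Both $\varepsilon\alpha$ and $\beta$ are integers, and (1) reads $s\beta=r\varepsilon\alpha$.

A *failure* consists of a set $\mathcal R$ of $r$ faulty nodes and a set $E$ of lost positions, $\varepsilon\alpha$ in each faulty node. The other nodes are *complete*.

**Definition 1.** The code is a *transfer code* if, for every failure, each complete node can broadcast $\beta$ of its stored symbols so that every faulty node recovers its lost symbols from the broadcasts and its own surviving symbols. The broadcast positions may depend on $\mathcal R$ and $E$, but not on the file.

Thus the symbol is the unit both of loss and of reading.

### A. Repair sets

Fix a transfer code, and fix the broadcast positions for every failure. The *repair set* of a failure consists of its broadcast positions and all positions of its faulty nodes.

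Let the file be uniform, and measure entropy in symbols. For a set $X$ of positions holding the symbols $\mathbf c_X$, define

$$\Delta(X)=|X|-H(\mathbf c_X).$$

For a linear code, this is the number of independent parity checks supported on $X$.

The function $\Delta$ is supermodular. Adding one position to $X$ raises it by an amount in $[0,1]$, and by exactly 1 if that symbol is a function of $\mathbf c_X$. The symbols of any $k$ nodes are independent and uniform. Hence

$$\Delta(X)\le\sum_{j\in\mathcal T}|X^j|\qquad\text{for every set $\mathcal T$ of $s$ nodes.} \tag{2}$$

Let $S$ be the repair set of $(\mathcal R,E)$, and let $k>r$. The lost symbols are functions of $\mathbf c_{S\setminus E}$, so $\Delta(S)=\Delta(S\setminus E)+s\beta$. Applying (2) to $s$ complete nodes gives

$$\Delta(S)=s\beta,\qquad \Delta(S\setminus E)=0. \tag{3}$$

Node $n$ never fails in our converses, and we measure all sets there by $\mu(X)=|X^n|/\alpha$. We say that $X$ *avoids* $Y$ if $\mu(X\cap Y)=0$.

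**Definition 2.** Let $\mathcal J\subseteq[n-1]$ with $|\mathcal J|\le k-1$. A set $U$ is *$\mathcal J$-closed* if $|U^j|=\alpha\mu(U)$ for all $j\notin\mathcal J$, and $\Delta(U)=s\alpha\mu(U)$.

The empty set is closed. By (3), a repair set of $\mathcal R$ is $\mathcal R$-closed and has measure $\sigma$. A $\mathcal J$-closed set stays closed when $\mathcal J$ is enlarged within the stated limits.

Define the nondecreasing function

$$\varphi(u)=u-\frac{\min\{u,\varepsilon\}}q .$$

It subtracts $\sigma$ when $u\ge\varepsilon$, and multiplies by $1-1/q$ when $u\le\varepsilon$. We write $\varphi^t$ for its $t$-th iterate.

**Proposition 1.**

(a) *Unions and intersections of $\mathcal J$-closed sets are $\mathcal J$-closed.*

(b) *Let $U$ be $\mathcal J$-closed. Let $S$ be the repair set of $(\mathcal R,E)$, where $\mathcal R\subseteq[n-1]\setminus\mathcal J$ and $|\mathcal J|+r\le k-1$. Then*

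$$\mu(S\cap U)\le\frac{|E\cap U|}{s\alpha}\le\frac{\mu(U)}q .$$

(c) *Let $U\subseteq U'$ be $\mathcal J$-closed, with $\mu(U)\le\rho$. Take $t$ disjoint groups of $r$ nodes in $[n-1]\setminus\mathcal J$, where $|\mathcal J|+tr\le k-1$. Then one can choose a repair set for each group so that their union $W$ avoids $U$ and*

$$1-\mu(U'\cup W)\le\varphi^t\big(1-\mu(U')\big).$$

*Proof.* (a) Let $U$ and $V$ be $\mathcal J$-closed, and let $\mathcal T$ be any $s$ nodes outside $\mathcal J$. By supermodularity,

$$\sum_{j\in\mathcal T}\big(|(U\cup V)^j|+|(U\cap V)^j|\big)=\Delta(U)+\Delta(V)\le\Delta(U\cup V)+\Delta(U\cap V).$$

So (2) is an equality for $U\cup V$ and for $U\cap V$, for every such $\mathcal T$. There are at least $s+1$ nodes outside $\mathcal J$. Exchanging one node of $\mathcal T$ shows that, for each of the two sets, all sections outside $\mathcal J$ have the same size.

(b) By (a), the set $S\cap U$ is $(\mathcal J\cup\mathcal R)$-closed. Using (3),

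$$s\alpha\,\mu(S\cap U)=\Delta(S\cap U)\le\Delta(S\setminus E)+|E\cap U|=|E\cap U|\le r\alpha\mu(U).$$

(c) Let $t=1$ and $u=1-\mu(U')$. In each node $i$ of the group, place $\min\{u,\varepsilon\}\alpha$ losses outside $U'^{\,i}$. Place the other $(\varepsilon-u)^+\alpha$ losses in $U'^{\,i}\setminus U^i$. There is room for them because $\mu(U)\le1-\varepsilon$.

By (b), the resulting repair set $S$ avoids $U$ and has $\mu(S\cap U')\le(\varepsilon-u)^+/q$. Since $\mu(S)=\varepsilon/q$, we get $\mu(S\setminus U')\ge\min\{u,\varepsilon\}/q$. For larger $t$, repeat with $U'\cup S$ in place of $U'$. ∎

## III. Maximum Length for Partial Repair by Transfer

Consider first $r=1$, $s=2$ and $\rho=0.9$, so that a helper reads 5% of its content. Let the nodes fail one after another, and let each keep all the symbols that it sent in the earlier repairs. By Proposition 1(b), every new repair reads new positions of node $n$.

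This gives 19 disjoint read sets. It then stops, because the next node cannot keep 95% of its symbols. A contradiction requires 21 sets. The proof below shows that either the process can be completed, or a few nodes have so many different repair sets that Proposition 1(b) fails.

**Theorem 1.** *Let $r=1$ and $s\ge2$. If $(n-1)\beta\le\alpha$, a linear transfer code exists over every sufficiently large finite field. Conversely, if $\rho\ge9/10$, every transfer code satisfies $(n-1)\beta\le\alpha$.*

*Proof.* The code is given in Example 1. For the converse, suppose that $(n-1)\sigma>1$. Put $N=\lfloor1/\sigma\rfloor+1\le n-1$. Here $q=s$ and $\sigma=\varepsilon/s$, so

$$N>10s,\qquad k-1\ge N-s>9s,\qquad (N-1-s)\sigma\le\rho. \tag{4}$$

Let $t=\lfloor s/2\rfloor$. By Proposition 1(c), we can choose repair sets $S_1,\dots,S_t$ of nodes $1,\dots,t$ that avoid each other. Their union $A$ satisfies $\varepsilon/3\le\mu(A)\le\varepsilon/2$.

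Let $\mathcal P$ be the next $s$ nodes. Let $C_0$ be the union of *all* those repair sets of nodes in $\mathcal P$ that avoid $A$.

*Step 1: $\mu(A\cup C_0)>1-2\varepsilon$.* Suppose not. Let $\mathcal Q$ be $s$ further nodes of $[N]$. Using Proposition 1(c), choose one repair set for each node of $[N]\setminus[t]$, in the following order.

1. For each node of $\mathcal Q$, avoid $A\cup C_0$ and the sets already chosen for $\mathcal Q$. The measure to be avoided is at most $1-2\varepsilon+(s-1)\sigma\le\rho$.
2. For each node outside $\mathcal P\cup\mathcal Q$, avoid all sets chosen so far, including $S_1,\dots,S_t$.
3. For each node of $\mathcal P$, avoid all sets chosen so far except those of $\mathcal Q$.

In items 2 and 3, at most $N-1-s$ sets must be avoided. So (4) gives the hypotheses of Proposition 1(c).

A set chosen in item 3 avoids $A$, and is therefore contained in $C_0$. It thus avoids the sets of $\mathcal Q$ as well. We have found $N$ sets of measure $\sigma$ that avoid each other. This contradicts $N\sigma>1$.

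*Step 2: the first complement.* Apply Proposition 1(c) with $U=A$, $U'=A\cup C_0$ and $3s$ new nodes. Let $C$ be the union of $C_0$ and the new repair sets. Then $C$ avoids $A$, and

$$d:=1-\mu(A\cup C)\le\varphi^{3s}(2\varepsilon)=(1-1/s)^{2s}\varepsilon\le e^{-2}\varepsilon<0.14\,\varepsilon. \tag{5}$$

The complement of $C$ has measure $w=\mu(A)+d<\varepsilon$.

*Step 3: the second complement.* Apply Proposition 1(c) with $U=\emptyset$, $U'=C$ and $2s$ new nodes. This gives a union $P$ of repair sets with

$$\mu(P)\le2\varepsilon\le\rho,\qquad 1-\mu(C\cup P)\le e^{-2}w.$$

Apply it again with $U=P\cap C$, $U'=C$ and $2s$ more nodes. This gives a union $P'$ that avoids $P\cap C$ and has $1-\mu(C\cup P')\le e^{-2}w$. Together with $[t]$ and $\mathcal P$, Steps 2 and 3 involve $t+8s\le k-1$ nodes, as required.

The set $V=P\cap P'$ avoids $C$, and

$$\mu(V)\ge(1-2e^{-2})w\ge0.72\,(\varepsilon/3+d). \tag{6}$$

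It is built from repair sets of nodes outside $[t]$. So Proposition 1(a) and (b) give $\mu(S_i\cap V)\le\mu(V)/s$ for each $i\le t$. Hence $\mu(A\cap V)\le\mu(V)/2$.

Since $V$ avoids $C$, we also have $\mu(V)\le\mu(A\cap V)+d$. Thus $\mu(V)\le2d$. With (6), this gives $d>0.18\,\varepsilon$, contrary to (5). ∎

For rational $\rho$, let $n^*(s,r,\rho)$ be the supremum of the lengths of transfer codes with $n-k=s$, over all node sizes and alphabets.

**Corollary 1.** *For $s\ge2$ and $9/10\le\rho<1$,*

$$n^*(s,1,\rho)=1+\Big\lfloor\frac{s}{1-\rho}\Big\rfloor .$$

*Equivalently, the feasible parameters are those with $(k-1)/(n-1)\le\rho$.*

**Remark 1.** The limit comes from the restriction on reading. If helpers may compute, (1) is attainable with exact repair at every length. Let $\varepsilon=a/b$, store $b$ codewords of a code from [6], and run its repair on $a$ of them. Each faulty node learns $\varepsilon\alpha$ fixed independent linear functions of its content. Let the node store its content in a basis in which these functions form the syndrome of an $[\alpha,\rho\alpha]$ MDS code. It can then correct any $\varepsilon\alpha$ erasures. This change of basis does not preserve help by transfer.

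When $r\ge2$, a faulty node cannot use the surviving data of the other faulty nodes. This leads to a much smaller maximum length.

**Theorem 2.** *Let $2\le r\le s$. If $\binom nr\beta\le\alpha$, a linear transfer code exists over every sufficiently large finite field. Conversely, if $k>2r$ and $\rho\ge3/4$, every transfer code satisfies $\binom{n-1}r\beta\le\alpha$.*

*Proof.* The code is given in Example 2. For the converse, let $S$ and $S'$ be repair sets of $\mathcal R,\mathcal R'\subseteq[n-1]$, and let $E$ be the lost positions for $S$. We first show that

$$S\text{ avoids }S'\quad\text{if }E^i\cap S'^{\,i}=\emptyset\text{ for some }i\in\mathcal R\setminus\mathcal R'. \tag{7}$$

Let $X$ be $S$ with all positions of node $i$ removed, and let $K$ be the surviving positions of node $i$. The other faulty nodes recover without node $i$, so $\Delta(X)\ge(r-1)\varepsilon\alpha$. Also, $\Delta(X\cup K)=\Delta(S)-\varepsilon\alpha=(r-1)\varepsilon\alpha$.

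Put $Y=S\cap S'$. By hypothesis $Y\subseteq X\cup K$, so $\Delta(X\cup Y)=\Delta(X)$. Supermodularity then gives $\Delta(Y)\le\Delta(X\cap Y)$.

The set $Y$ is $(\mathcal R\cup\mathcal R')$-closed, because $2r\le k-1$. Apply (2) to $X\cap Y$, with $\mathcal T$ consisting of $i$ and $s-1$ nodes outside $\mathcal R\cup\mathcal R'$. This gives $s\alpha\mu(Y)\le(s-1)\alpha\mu(Y)$, which proves (7).

Now put $N=\lfloor1/\sigma\rfloor$ and $L=\lfloor\rho/\sigma\rfloor$. Since $1/\sigma\ge4$ and $\rho\ge3/4$, we have $L\ge3$ and $2L\ge N$. Suppose that $\binom{n-1}r>N$. Let $v$ be the largest integer with $\binom vr\le N$. Then $v+1\le n-1$, and we can list $N+1$ distinct $r$-subsets of $[v+1]$.

We choose their repair sets in order. When $\mathcal R$ is reached, we assign every earlier $\mathcal R'$ to a node of $\mathcal R\setminus\mathcal R'$, with at most $L$ sets per node. By Hall's theorem, this is possible if, for each nonempty $\mathcal I\subseteq\mathcal R$, at most $|\mathcal I|L$ earlier sets have $\mathcal R\setminus\mathcal R'\subseteq\mathcal I$.

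- If $|\mathcal I|\ge2$, there are at most $N\le2L$ earlier sets in total.
- If $|\mathcal I|=1$, there are at most $w=v+1-r$ such sets. For $w\le2$, we have $w\le L$. For $w\ge3$, we have $2w\le\binom{w+1}2\le\binom vr\le N\le2L$.

Each node $i\in\mathcal R$ sent at most $L\beta\le\rho\alpha$ positions in the repairs assigned to it. Place its losses outside these positions. By (7), the new repair set avoids all earlier ones. In the end $(N+1)\sigma\le1$, a contradiction. ∎

**Corollary 2.** *Let $2\le r\le s$ and $3/4\le\rho<1$. Let $n_0$ be the largest integer with $\binom{n_0}r\le s/(r(1-\rho))$. If $n_0\ge s+2r-1$, then $n^*(s,r,\rho)\in\{n_0,n_0+1\}$. In particular, for fixed $s$ and $r$,*

$$n^*(s,r,\rho)\sim\Big(\frac{(r-1)!\,s}{1-\rho}\Big)^{1/r}\qquad\text{as }\rho\to1 .$$

Indeed, every $n\ge n_0+2$ then has $k>2r$ and violates the necessary condition of Theorem 2.

The last result shows that any positive surviving fraction bounds the length.

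**Theorem 3.** *Let $r<s$, $0<\rho<1$ and $h=\lceil\log_q(1/\rho)\rceil$. Every transfer code satisfies*

$$\Big\lfloor\frac{k-1}r\Big\rfloor<\frac h\sigma+9qh\ln\frac{6s}\sigma . \tag{8}$$

*If $r=1$, $n>s$, and $\rho$ is rational with $n\rho\le s^{1-n}$, a linear transfer code exists for some $\alpha$ over every sufficiently large finite field. Hence, for fixed $s\ge2$, we have $n^*(s,1,\rho)=\Theta(\log(1/\rho))$ as $\rho\to0$.*

*Proof.* The code is given in Example 3. Suppose that (8) fails, and form $\lfloor(k-1)/r\rfloor$ disjoint groups of $r$ nodes in $[k-1]$.

Take one repair set for each of $m=\lceil h/\sigma\rceil+1$ groups. A position of node $n$ that lies in $z$ of these sets lies in $\binom z{h+1}\ge z-h$ of their $(h+1)$-fold intersections. So the measures of these intersections sum to at least $m\sigma-h\ge\sigma$. Their number is at most $(em/(h+1))^{h+1}\le(6/\sigma)^{h+1}$. Hence there are repair sets $S_0,\dots,S_h$ of distinct groups such that

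$$P=S_1\cap\dots\cap S_h,\qquad A=S_0\cap P,\qquad\mu(A)\ge a:=\sigma(\sigma/6)^{h+1}.$$

Repeated use of Proposition 1(b) gives $\mu(P)\le\sigma q^{1-h}\le\rho$.

Let $\eta=a/(2s)$ and $t=\lceil q\ln(1/\eta)\rceil$. Apply Proposition 1(c) with $U=U'=A$ and $\lceil1/\sigma\rceil+t$ groups other than those of $S_0,\dots,S_h$. We obtain a union $C$ that avoids $A$ and has $1-\mu(A\cup C)\le\eta$. In particular, $1-\mu(C)\le2\sigma$.

Apply it again with $U=P\cap C$, $U'=C$ and $2+t$ further groups. We obtain a union $C'$ that avoids $P\cap C$ and has $1-\mu(C\cup C')\le\eta$.

There are enough groups for this. With $\lambda=\ln(6s/\sigma)>2.4$, we have $\ln(1/\eta)\le(h+2)\lambda$. So the number of groups used, including those of $S_0,\dots,S_h$, is at most

$$1/\sigma+h+6+2q(h+2)\lambda\le1/\sigma+9qh\lambda .$$

The set $V=P\cap C'$ avoids $C$, so $\mu(V)\le\mu(A)+\eta$. Since $A\subseteq P$ and $A$ avoids $C$, we also have $\mu(A\cap V)\ge\mu(A)-\eta$. The group of $S_0$ contributes no repair set to $V$. So Proposition 1(b) gives

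$$q(\mu(A)-\eta)\le q\,\mu(S_0\cap V)\le\mu(V)\le\mu(A)+\eta .$$

Thus $\mu(A)\le\eta(q+1)/(q-1)<2s\eta=a$, a contradiction. ∎

## IV. Special Cases

We now construct the codes. Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb F^s$ be Vandermonde vectors, any $s$ of which are independent. Each code is defined by $s\alpha$ linear checks. It is MDS if the square submatrix on every $s$ nodes is nonsingular.

We use the standard argument by generic coefficients. Each requirement says that a determinant is nonzero. If each determinant is a nonzero polynomial in the free coefficients, then all requirements can be met together over a large enough field. Examples 2 and 3 add terms to Reed–Solomon checks, in the spirit of piggybacking [12].

**Example 1.** Let $r=1$ and $\alpha_0=\alpha-(n-1)\beta\ge0$.

*Code construction.* Node $j$ stores a block $\mathbf c_{j,i}\in\mathbb F^\beta$ for each node $i\ne j$, and a spare block $\mathbf c_{j,0}\in\mathbb F^{\alpha_0}$. Fix an $s\beta\times s\alpha_0$ matrix $\mathbf L$ of full rank. Take free $s\beta\times\beta$ matrices $\mathbf G_{ji}$ and free $s\alpha_0\times\alpha_0$ matrices $\mathbf B_j$. Impose

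$$\sum_j\mathbf B_j\mathbf c_{j,0}=\mathbf 0, \tag{9}$$

$$\sum_{j\ne i}\mathbf G_{ji}\mathbf c_{j,i}=\sum_{l\ne i}\mathbf G_{il}\mathbf c_{i,l}+\mathbf L\mathbf B_i\mathbf c_{i,0},\qquad i\in[n], \tag{10}$$

where $j$ and $l$ range over $[n]$. The sum of the $n$ equations (10) follows from (9). So one of them is redundant, and $s\alpha_0+(n-1)s\beta=s\alpha$ checks define the code.

For the MDS property, specialize to $\mathbf G_{ji}=\mathbf v_j\otimes\mathbf I_\beta$ and $\mathbf B_j=\mathbf v_j\otimes\mathbf I_{\alpha_0}$. Consider a solution supported on a set $\mathcal T$ of $s$ nodes. By (9), its spare blocks vanish. The vectors $\mathbf v_j$, $j\in\mathcal T$, are independent, so equation $i$ of (10) gives $\mathbf c_{j,i}=\mathbf 0$ for all $j\in\mathcal T\setminus\{i\}$. Hence the solution is zero.

To repair node $i$, each node $j\ne i$ sends $\mathbf c_{j,i}$. By (10), node $i$ learns the product of its content with an $s\beta\times\alpha$ matrix. It has lost $s\beta$ symbols. At most $\min\{\alpha_0,s\beta\}\le\operatorname{rank}\mathbf L$ of the corresponding columns belong to $\mathbf L\mathbf B_i$, and the others are free. So the determinant of these columns is a nonzero polynomial.

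**Example 2.** Let $2\le r\le s$ and $\binom nr\beta\le\alpha$.

*Code construction.* The content $\mathbf c_j$ of node $j$ consists of a block $\mathbf c_{j,\mathcal R}\in\mathbb F^\beta$ for every $r$-set $\mathcal R$, and a spare block $\mathbf c_{j,0}$. For each $\mathcal R$, fix a decomposition

$$\mathbb F^s\otimes\mathbb F^\beta=\bigoplus_{i\in\mathcal R}W_{i,\mathcal R},\qquad\dim W_{i,\mathcal R}=\varepsilon\alpha,\qquad W_{i,\mathcal R}\supseteq\mathbf v_i\otimes\mathbb F^\beta .$$

This is possible because $r\le s$ and $r\varepsilon\alpha=s\beta$. Take free linear maps $\mathbf G_{i,\mathcal R}:\mathbb F^\alpha\to W_{i,\mathcal R}$. Impose $\sum_j\mathbf v_j\otimes\mathbf c_{j,0}=\mathbf 0$ and

$$\sum_{j\in[n]}\mathbf v_j\otimes\mathbf c_{j,\mathcal R}+\sum_{i\in\mathcal R}\mathbf G_{i,\mathcal R}\mathbf c_i=\mathbf 0\qquad\text{for every }\mathcal R .$$

When all the maps vanish, this is an interleaved Reed–Solomon code, which is MDS.

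When $\mathcal R$ fails, each complete node $j$ broadcasts $\mathbf c_{j,\mathcal R}$. By projecting onto $W_{i,\mathcal R}$, faulty node $i$ obtains $\mathbf v_i\otimes\mathbf c_{i,\mathcal R}+\mathbf G_{i,\mathcal R}\mathbf c_i$. These are $\varepsilon\alpha$ free linear combinations of its own symbols. For generic coefficients, they determine any $\varepsilon\alpha$ lost symbols.

**Example 3.** Let $r=1$, $s\ge2$ and $n\rho\le s^{1-n}$, with $\rho$ rational.

*Code construction.* Start from the distribution on subsets of $[n]$ that includes each element independently with probability $1/s$. Move mass $\rho/s$ from the set $[n]$ to each of the $n$ sets $[n]\setminus\{j\}$. The assumption on $\rho$ makes this possible. For a suitable $\alpha$, label the indices $x\in[\alpha]$ by sets $p(x)$ with exactly these frequencies. Then $T_i=\{x:i\in p(x)\}$ has size $\beta$.

Write $x\preceq_j y$ if $p(x)\setminus\{j\}\subseteq p(y)$. With free vectors $\mathbf g_{j,x,y}\in\mathbb F^s$, impose

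$$\sum_j\mathbf v_jc_{j,x}+\sum_{j\in p(x)}\ \sum_{y:\,x\preceq_jy}\mathbf g_{j,x,y}\,c_{j,y}=\mathbf 0\qquad\text{for every }x\in[\alpha].$$

This code is MDS when all $\mathbf g_{j,x,y}$ vanish.

To repair node $i$, use the $s\beta$ checks with $x\in T_i$. At every other node, they involve only the symbols indexed by $T_i$, and these are sent. The coefficient of $c_{i,y}$ in a check at $x$ is free if $x\preceq_iy$, and zero otherwise. So it suffices to verify Hall's condition: for each set $F\subseteq[\alpha]$ of at most $s\beta$ indices,

$$s|T_i\cap D|\ge|F|,\qquad\text{where }D=\{x:x\preceq_iy\text{ for some }y\in F\}.$$

This is clear if $D=[\alpha]$. Otherwise let $Z=[\alpha]\setminus D$. Membership in $Z$ is an increasing condition on $p(x)\setminus\{i\}$, so the labels $[n]$ and $[n]\setminus\{i\}$ satisfy it. Suppose that $b$ of the other $n-1$ labels $[n]\setminus\{j\}$ satisfy it.

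Before the mass is moved, $T_i$ has relative measure exactly $1/s$ in $Z$. The move removes $(n-1-b)\rho/s$ from $Z$ and $(n-b)\rho/s$ from $T_i\cap Z$. Therefore

$$|Z|-s|T_i\cap Z|=\Big(n-b-\frac{n-1-b}s\Big)\rho\alpha\ge\rho\alpha .$$

It follows that $s|T_i\cap D|\ge\varepsilon\alpha-|Z|+\rho\alpha=|D|\ge|F|$.

## V. Results and Discussion

The table lists the maximum length for four parity nodes. The first row follows from [6], and the others from Corollaries 1 and 2.

| Lost fraction $1-\rho$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $1$ | unbounded | unbounded | unbounded |
| $10^{-2}$ | 401 | 20 or 21 | 10 or 11 |
| $10^{-3}$ | 4001 | 63 or 64 | 21 or 22 |

Repairing several nodes together lowers the bandwidth per node in [2]. The table shows that it also sharply reduces the number of nodes for which that bandwidth is attainable by exact transfer.

In all three constructions, the helpers need to know only which nodes are faulty. The converses also let them know the lost positions. In the range of Theorem 1, neither this knowledge nor nonlinear coding allows even one more node.

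Example 2 of [2] has $n=4$, $k=2$, $r=1$, $\alpha=4$ and $\beta=1$, counted in packets, and its helpers send linear combinations. Since $(n-1)\beta\le\alpha$, Theorem 1 gives a code with these parameters in which each helper reads a single packet.

Example 3 shows that the converse of Theorem 1 needs some lower bound on $\rho$. We do not claim that $9/10$ is the best constant.

## VI. Conclusion

We studied exact repair by transfer at the MSR point for partial failures with broadcast repair. For $r<n-k$, it is possible only up to a length that depends on $\rho$ and $n-k$, whatever the node size. We found this length exactly for one faulty node and $\rho\ge9/10$, and to within one node for several faulty nodes and $\rho$ close to 1. The exact length for intermediate $\rho$ remains open. Our converses do not cover functional repair, or helpers that read more than $\beta$ symbols.
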